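# Deep Recursive Feature Machines learn planted hierarchies before they collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

The Deep Recursive Feature Machine (Deep RFM) builds a network without backpropagation, by alternating random features with the average gradient outer product (AGOP) of a kernel predictor. It collapses its training data, but the existing analysis linearizes the predictor and does not say whether the layers learn anything that generalizes. We compute the population AGOP of a Gaussian kernel predictor on high-dimensional, exchangeable, sign-symmetric features, for labels of a single interaction order. One term of the formula collapses the classes. The others store the factors of the label.

We use this formula to prove that a fully connected Deep RFM, with ReLU features, a small bias and a fixed ridge, learns planted hierarchies of any fixed depth $L$ from binary labels. The tasks are constructed: their arity is odd and at least $7(L+1)^2$, and each hidden unit leaves a faint cue in the label noise. At the smallest such arity and in input dimension $d$, $d^{O(L^4)}$ samples and neurons suffice, while a fixed kernel needs $d^{L^{\Omega(L)}}$ samples to fit the class in mean square. Layer $l$ recovers level $l$, and layer $L+1$ classifies. For a wide kernel with a matched ridge, within-class variability on test data then decays geometrically. In the statistical query model at the corresponding tolerance, every Deep RFM with fewer layers fails.

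## 1 Introduction

Neural collapse is the tendency of a trained classifier to map all training points of a class to one feature vector [21]. It develops gradually through the layers [15]. Beaglehole, Súkeník, Mondelli and Belkin [4] proposed the AGOP as its mechanism. Their main evidence is that Deep RFM [3], in which the AGOP is the only learned part of a layer, also collapses.

The AGOP is meant to explain deep feature learning [22], and collapse of the training set does not establish that it does. Such collapse need not extend to test data [17]. Moreover, the theorem of [4] treats the gradient of each predictor as constant. For a binary label the AGOP then has rank one, so the first layer reduces the input to a single number. Later layers cannot find a feature that the first one missed.

This leaves a basic question. Can the map that collapses the classes also build features on top of features?

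We show that it can, to any fixed depth, and that the work is done by the part of the AGOP that linearization removes. Section 4 gives a formula for one layer on exchangeable, sign-symmetric features. If the label depends on interactions among $p$ blocks of the input, the gradient at a point $w$, paired with the features of a point $x$, evaluates the label on all *splices* of $x$ and $w$. The splice that takes every block from $x$ is the label itself, and it produces collapse. The other splices are the label's factors. Their weights are explicit in the kernel and the activation.

Section 5 iterates this formula on a family of planted hierarchies. The wiring and the rules are unknown, and the hidden states are never observed. Each hidden unit only biases the label noise slightly, by a prescribed amount that grows with its level. We prove that Deep RFM recovers one level per layer, classifies correctly, and then, for suitable kernel parameters, collapses on the test distribution. The network has finite width and reuses one sample in all layers. It needs no skip connections, convolutional structure, whitening or truncation of the AGOP.

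## 2 Related work

**Neural collapse.** Most theory treats the features as free variables [20, 26]. Geometric decay across layers has been derived for deep linear networks [13, 28]. Hui, Belkin and Nakkiran [17] separate collapse on training data from collapse on test data. The closest work is [4], which concerns training data and linearized kernels.

**AGOP feature learning.** Guarantees are known for linear RFM [8] and for recovering the central subspace of a multi-index model [29]. These results learn a linear map of the input. To our knowledge, no earlier result shows that Deep RFM learns several levels of nonlinear features. The expansion of kernels by degree that we use is in the spirit of [14].

**Hierarchical learning.** The idea that low-degree parts of a label guide a learner to its high-degree parts comes from staircase functions [1] and from [2]. Our rules resemble those of the Random Hierarchy Model [6]. Ren, Dandi, Krzakala and Lee [24] learn that model with a convolutional network matched to the tree. Daniely [11] learns deep hierarchies whose intermediate values are given as labels. Ren, Wang and Lee [25] learn staircases of logarithmic depth by layerwise coordinate descent. Layerwise spectral methods, which select leading eigenvectors of a label-weighted moment matrix, are studied in [10, 27].

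Several of these works allow growing depth or have better exponents on their own tasks. Our subject is the AGOP in an existing fully connected algorithm. It is not given the tree or the hidden states, and it has no selection step, so every feature that it creates must be controlled. Our lower bounds use standard arguments from statistical query theory [5, 12, 18] and dimension counting [16].

## 3 Background and definitions

### 3.1 Notation

Inputs are uniform on a finite set $\Omega$. Norms and inner products of functions are those of $L^2(\Omega)$. A kernel $A$ acts by $(Au)(x)=\mathbb E_{x'}A(x,x')u(x')$, so $\operatorname{tr}A=\mathbb E A(x,x)$. We write $\|A\|_1$, $\|A\|_2$ and $\|A\|_{\rm op}$ for the trace, Hilbert–Schmidt and operator norms, and $\|A\|_\infty$ for the largest absolute entry.

The entrywise product is $\odot$, and $\kappa(A)$ and $e^A$ are applied entrywise. Squares and square roots are those of operators. We set $\operatorname{corr}(A)(x,x')=A(x,x')/\sqrt{A(x,x)A(x',x')}$. For sequences of positive semi-definite (p.s.d.) kernels, $A\approx A'$ means $\|A-A'\|_1\to0$.

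### 3.2 Deep RFM

The data are $N$ independent pairs $(x_i,y_i)$ with $y_i=\pm1$. The parameters are a width $H$, an inverse squared bandwidth $\tau$, a ridge $\lambda$ and a relative bias variance $\theta$.

> **Algorithm 1 (Deep RFM).** Set $z_0(x)=x$. For $l=1,2,\dots$:
>
> 1. Let $\phi_l(x)$ be $\mathrm{ReLU}(W_lz_{l-1}(x)+b_l)\in\mathbb R^H$, scaled to unit norm. The entries of $W_l$ and $b_l$ are independent centered Gaussians, with variances $1$ and $\frac\theta N\sum_i\|z_{l-1}(x_i)\|^2$.
> 2. Let $f_l$ minimize $\frac1N\sum_i(f(\phi_l(x_i))-y_i)^2+\lambda\|f\|_{\mathcal H}^2$, where $\mathcal H$ is the reproducing kernel Hilbert space (RKHS) of $e^{-\tau\|u-v\|^2/2}$.
> 3. Form the AGOP $M_l=\frac1N\sum_i\nabla f_l(\phi_l(x_i))\nabla f_l(\phi_l(x_i))^\top$, and set $z_l(x)=M_l^{1/2}\phi_l(x)$.

This is the algorithm of [4], run on the random features $\phi_1$ of the data, with its optional bias taken Gaussian. The experiments of [4] include this pairing of kernel and activation, without a ridge.

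### 3.3 One layer as a map on kernels

Let $\phi$ be unit-norm features with Gram kernel $K$. The Gaussian kernel on these features is $k=e^{\tau(K-1)}$. Let $P$ be a law of $(\xi,y)$, either empirical or population. Viewed as a function on $\Omega$, the ridge predictor satisfies
$$f(x)=\mathbb E_P[\alpha(\xi,y)k(x,\xi)],\qquad \alpha(\xi,y)=(y-f(\xi))/\lambda .$$
Its gradient at $\phi(w)$ has inner product $\tau B(w,x)$ with $\phi(x)$, where
$$B(w,x)=\mathbb E_P\big[\alpha(\xi,y)\,k(w,\xi)\,(K(\xi,x)-K(w,x))\big].\tag{1}$$
The projected features $M^{1/2}\phi$ therefore have Gram kernel $\tau^2G$, and the next pre-activations have correlation $R'$, where
$$G(x,x')=\mathbb E_{w\sim P}B(w,x)B(w,x'),\qquad s^2=\mathbb E_{x\sim P}G(x,x),\qquad R'=\operatorname{corr}(G+\theta s^2).\tag{2}$$

At infinite width, pre-activations with correlation $R$ give $K=\kappa(R)$. For ReLU [9],
$$\kappa(t)=\big(\sqrt{1-t^2}+(\pi-\arccos t)\,t\big)/\pi .$$
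This function is $1$-Lipschitz, with $\kappa(1)=1$ and $\kappa(-1)=0$. Its Taylor coefficients are positive in degree $1$ and in all even degrees. They vanish in odd degrees $\ge3$.

### 3.4 Collapse on test data

For a balanced class function $y^*:\Omega\to\{\pm1\}$ and features $z$, we use the usual ratio $\mathrm{NC1}(z)=\operatorname{tr}\Sigma_W/\operatorname{tr}\Sigma_B$, computed on the input distribution:
$$\operatorname{tr}\Sigma_B=\|\mathbb E[y^*z]\|^2,\qquad \operatorname{tr}\Sigma_W=\mathbb E\|z\|^2-\|\mathbb Ez\|^2-\operatorname{tr}\Sigma_B .$$

## 4 The AGOP splits the label into its factors

We first study one layer at the population level. Let $\Omega=\Xi^n$, where $\Xi$ is a fixed finite set with an involution $\sigma$. Let $\sigma_v$ apply $\sigma$ to block $v$. Let $\Gamma$ be the group generated by the $\sigma_v$ and the permutations of the blocks. A kernel is invariant if it is unchanged when a group element acts on both arguments. Limits are taken as $n\to\infty$.

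**Assumption 4.1 (Features are exchangeable and sign-symmetric).** The kernel $R$ is p.s.d., has unit diagonal and is $\Gamma$-invariant. Moreover
$$R\approx R^0,\qquad R^0(x,x')=\frac1n\sum_{v=1}^n\rho(x_v,x'_v),$$
for a fixed $\sigma$-invariant p.s.d. kernel $\rho$ on $\Xi$ with $\operatorname{tr}\rho=1$ and $\rho1=0$.

**Assumption 4.2 (The label has order $p$).** For a fixed $p\ge1$, the regression function is $\eta(x)=\sum_{|J|=p}t_J(x_J)$, where each $t_J$ is odd under $\sigma$ in each of its arguments.

Let $K=\kappa(R)$. In this section $\kappa$ is any power series with non-negative coefficients that sum to $1$. Fix $\tau>0$ and define
$$g(t)=e^{\tau(\kappa(t)-1)},\qquad c_j=\kappa^{(j)}(0)\,g^{(p-j)}(0).$$
The ridge may depend on $n$, provided that $\lambda n^p$ is bounded away from zero.

**Theorem 4.3 (Splicing formula).** Under Assumptions 4.1 and 4.2, set
$$\tilde t_J=\rho^{\otimes p}\big(g^{(p)}(0)\rho^{\otimes p}+\lambda n^p\big)^{-1}t_J .$$
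Up to errors of $L^2$ norm $o(\|\eta\|/(\lambda n^p))$,
$$f=g^{(p)}(0)\sum_J\tilde t_J,\qquad B(w,x)=\sum_J\ \sum_{\emptyset\ne I\subseteq J}c_{|I|}\ \tilde t_J(x_I,w_{J\setminus I}).$$

The proof is in Appendix A. The signal has size $n^{-p}$, while Assumption 4.1 controls the features only up to $o(1)$. Symmetry closes this gap, because it spreads any error evenly over $\binom np$ orthogonal subspaces. This tolerance is what allows us to iterate the theorem.

The terms with $I=J$ add up to a multiple of the predictor. The others contribute to $G$ the Gram kernels of the factors of $\tilde t_J$ across each split of $J$. Their relative weight determines how much one layer collapses.

**Corollary 4.4 (Test collapse in one layer).** Suppose also that $\eta=y^*$ takes values $\pm1$, that $\rho^{\otimes p}t_J=\omega t_J$ for a fixed $\omega>0$, and that $c_1,\dots,c_p$ are not all zero. Then
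$$\mathrm{NC1}(M^{1/2}\phi)\to\frac1{c_p^2}\sum_{j=1}^{p-1}\binom pjc_j^2\in[0,\infty].$$

For example, take ReLU features and a parity of $p$ out of $n$ bits. For $p=1$ the limit is $0$, as for the linear predictors in [4]. For $p=2$ it is $\pi^2\tau^2/8$. For odd $p\ge3$ we have $c_p=0$, and the layer keeps only factors.

## 5 Deep RFM learns planted hierarchies

### 5.1 The task

Fix a depth $L\ge1$, an alphabet size $r\ge1$ and an odd arity $p$. A *token* is an element of $\mathcal V=\{\pm e_1,\dots,\pm e_r\}\subset\mathbb R^r$. Take $m$ complete ordered $p$-ary trees of height $L$. Level $l$ has $n_l=mp^{L-l}$ units, and the children of a unit $v$ are $v_1,\dots,v_p$.

The leaves, at level $0$, carry independent uniform tokens $h_v$. The input $x\in\mathbb R^d$, with $d=rn_0$, lists these tokens in an unknown order. A unit at level $1\le l\le L$ has a *state* and a *cue*,
$$h_v=A_l(h_{v_1},\dots,h_{v_{p-1}}),\qquad t_v=\langle h_v,h_{v_p}\rangle .$$
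The rule $A_l$ is any multilinear map that sends tuples of basis vectors to tokens and produces each of the $r$ indices equally often. Thus every state is a uniform token. The cue records whether the state agrees with the last child.

The class $y^*$ is a multilinear form in the top states of the first $p$ trees, with arbitrary values $\pm1$ on tuples of basis vectors. It has degree $\Delta=p(p-1)^L$ in $x$. We regard it as the cue of a single root at level $L+1$, and set $n_{L+1}=1$.

**Definition 5.1 (Planted hierarchy).** Let $\eta_l$ be the average of the cues at level $l$, so that $\eta_{L+1}=y^*$. The label $y=\pm1$ satisfies
$$\mathbb E[y\mid x]=\eta=\sum_{l=1}^{L+1}a_l\eta_l,\qquad a_{L+1}\ge\tfrac12,\quad \sum_la_l\le1,\quad m^{-2p}\le\frac{a_l}{a_{l+1}}\le m^{-p-1}.$$

So $y$ is a noisy copy of $y^*$, and the noise rate depends faintly on the cues. Every coordinate of every hidden state is uncorrelated with the label. The states have to be found as factors of the cues.

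### 5.2 One level per layer

Let $\bar G_l(x,x')=\langle z_l(x),z_l(x')\rangle/\mathbb E\|z_l\|^2$ be the normalized Gram kernel of the features of Algorithm 1.

**Theorem 5.2 (Deep RFM learns the hierarchy and then collapses).** Fix $L$, $r$, an odd $p\ge7(L+1)^2$, the rules, and any $\tau,\lambda>0$. Run Algorithm 1 on a planted hierarchy with $\theta=1/\log m$ and $N,H\ge m^{6p(L+1)^2}$. The following hold in probability as $m\to\infty$.

1. **Recovery.** There is $\nu=\nu(p,\tau)>0$ such that, for $1\le l\le L$ and uniformly over the coordinates $e$ of the states at level $l$,
$$\Big\|\frac{rn_l}{\nu}\,\bar G_l\,e-e\Big\|\to0 .$$
2. **Classification.** $\Pr_x\big[\operatorname{sign}f_{L+1}(\phi_{L+1}(x))\ne y^*(x)\big]\to0$.
3. **Collapse.** $\mathrm{NC1}(z_l)\to\infty$ for $1\le l\le L+1$. There are $\tau_0,C>0$, depending only on $p$ and $r$, with $C\sqrt{\tau_0}<1$ and the following property. If $\tau\le\tau_0$ and $\lambda=\tau^{3/2}$, then for every fixed $j\ge1$,
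$$\mathrm{NC1}(z_{L+1+j})\le(C\sqrt\tau)^j+o(1).$$

The first statement says that the states at level $l$ become principal components of layer $l$, and that together they carry a fixed fraction $\nu$ of its variance. The third shows that the collapse metric can be blind to feature learning. It diverges in the very layers in which the hierarchy is found.

The proof is in Appendix B and runs as follows. Once a layer holds the states at level $l-1$, the cues at level $l$ have order $p$. Lower cues are too faint to matter, and higher cues have too high an order to be seen. Theorem 4.3 then replaces the features by the factors of the level-$l$ cues, which include the level-$l$ states. Since $c_p=0$, the new features again satisfy Assumption 4.1, with blocks $p$ times larger. After the root is split, the class is a quadratic function of finitely many features, and collapse begins.

### 5.3 The depth is needed

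A *query* is a Hilbert-valued function $\Psi$ on $\Omega$ with $\mathbb E\|\Psi\|^2\le1$. An answer with tolerance $\varsigma$ is any vector within $\varsigma$ of $\mathbb E[y\Psi(x)]$. A sample of size $N$ corresponds to a tolerance of order $N^{-1/2}$.

Population kernel ridge regression with feature map $\Psi$ returns $(\mathbb E\Psi\Psi^\top+\lambda)^{-1}\mathbb E[y\Psi]$. The AGOP makes no further use of the labels. So each layer of Deep RFM is one query, whatever its kernel, activation and ridge.

The same holds for each iteration of *shallow RFM* [22]. This method fits the kernel $e^{-(x-x')^\top M(x-x')/2}$, starts from $M\propto I$, and replaces $M$ by a multiple of a positive power of the AGOP.

**Proposition 5.3.** Take a planted hierarchy with $p\ge7(L+1)^2$ and a uniformly random order of the leaves. Let $\varsigma_0=m^{-3p(L+1)^2}$.

1. At tolerance $\varsigma_0$, Deep RFM with $L+1$ layers and the parameters of Theorem 5.2 has error $o(1)$ for all valid answers. For every method that makes at most $L$ queries, there are valid answers under which its error is $\frac12-o(1)$. Both statements hold with probability $1-o(1)$.
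2. For a constant $C$ and any tolerance at least $Cm^{-\Delta/2}$, there are valid answers under which shallow RFM has error $\frac12$ at every iteration.
3. Suppose a predictor lies in the span of $N$ functions chosen without the labels, as for any fixed kernel. Its expected squared distance from $y^*$ is at least $1-N/\binom{n_0}{\Delta}$.

Here error means disagreement with $y^*$. The proof is in Appendix C. The first two lower bounds concern the query model, and only the third is a bound on sample size. For the smallest admissible $p$, the exponent in Theorem 5.2 is $O(L^4)$, while $\Delta=L^{\Omega(L)}$.

## 6 Conclusion

On exchangeable, sign-symmetric features, collapse and the discovery of hidden features are different terms of one formula for the AGOP. The terms that discover features are enough for Deep RFM to learn planted hierarchies of any fixed depth, after which it can collapse on test data.

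The result has limits. The tasks are binary and constructed, with widely separated cue strengths. The polynomial bounds are large, and the depth does not grow with the dimension. The iteration uses a positive ridge and the vanishing odd coefficients of ReLU. We prove nothing about networks trained by gradient descent.

## Appendix A: The splicing formula

### A.1 Trace norms and sectors

The Powers–Størmer inequality [23] states that $\|A^{1/2}-A'^{1/2}\|_2^2\le\|A-A'\|_1$ for p.s.d. $A$ and $A'$. So if $A\approx A'$, the feature maps $x\mapsto A^{1/2}(x,\cdot)$ and $x\mapsto A'^{1/2}(x,\cdot)$ differ by $o(1)$ in mean square. Conversely, suppose two feature maps have bounded second moments and differ by $o(1)$ in mean square. Their Gram kernels then satisfy $A\approx A'$, because $\|XY\|_1\le\|X\|_2\|Y\|_2$.

For $J\subseteq[n]$, the *sector* $J$ consists of the functions that are odd under $\sigma_v$ for $v\in J$ and even for $v\notin J$. The sectors decompose $L^2$ orthogonally. Write $\Pi_J$ for the projections.

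A symmetric $\Gamma$-invariant kernel $A$ commutes with each $\Pi_J$. Its restrictions to sectors of equal size are unitarily equivalent. Hence
$$\|A\Pi_J\|_{\rm op}\le\binom n{|J|}^{-1}\|A\|_1,\qquad \|A\Pi_J\|_{\rm op}\le\binom n{|J|}^{-1/2}\|A\|_2 .\tag{3}$$
Let $D_\alpha$ denote multiplication by $\alpha$.

**Lemma A.1.** Let $n\ge2p$, and let $\alpha$ lie in the sum of the sectors of size $p$. Let $U',U,V,V'$ be symmetric and $\Gamma$-invariant, and set $\gamma^2=\mathbb E[U^2(\xi,\xi)V^2(\xi,\xi)]$. Then
$$\|UD_\alpha V\|_2\le C_pn^{-p/2}\gamma\|\alpha\|,\qquad \|U'UD_\alpha VV'\|_2\le C_pn^{-p}\gamma\|\alpha\|\,\|U'\|_2\|V'\|_2 .$$

*Proof.* Let $X=UD_\alpha V$. Then $\|X\|_2^2=\langle\alpha,(U^2\odot V^2)\alpha\rangle$. The kernel $U^2\odot V^2$ is p.s.d. and invariant, with trace $\gamma^2$. So (3) gives the first bound.

The block $\Pi_IX\Pi_{I'}$ vanishes unless $|I\triangle I'|=p$. In that case let $i=\min(|I|,n-|I|)$, and define $i'$ likewise. Complementing $I$ or $I'$ leaves a symmetric difference of size $p$ or $n-p$, so $i+i'\ge p$. It follows that $\binom n{|I|}\binom n{|I'|}\ge n^p/C_p$.

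By (3), multiplying the block by $U'$ and $V'$ scales its norm by at most $C_pn^{-p/2}\|U'\|_2\|V'\|_2$. The blocks remain orthogonal, so we may sum their squared norms. ∎

### A.2 Proof of Theorem 4.3

At the population level we may replace $y$ by $\eta$, so $\alpha=(k+\lambda)^{-1}\eta$ and $k=g(R)$. By (1),
$$B(w,x)=(kD_\alpha K)(w,x)-f(w)K(w,x).\tag{4}$$
By linearity we may assume $\|\eta\|=\lambda$. Then $\|\alpha\|\le1$, and we must show that the errors are $o(n^{-p})$.

**Step 1: model kernels.** Write $\rho^I(x,x')=\prod_{v\in I}\rho(x_v,x'_v)$, and set
$$K^0=\sum_{|I|\le q}\kappa^{(|I|)}(0)\,n^{-|I|}\rho^I,\qquad k^0=\sum_{|I|\le q}g^{(|I|)}(0)\,n^{-|I|}\rho^I .$$

Fix $j$. Taking tensor powers of the bounded feature maps of $R$ and $R^0$ gives $R^{\odot j}\approx(R^0)^{\odot j}$. In the expansion of $(R^0)^{\odot j}$, the terms with distinct indices sum to $j!\,n^{-j}\sum_{|I|=j}\rho^I$. The other terms are p.s.d., with total trace $O(1/n)$.

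The terms of $\kappa(R)$ and $g(R)$ of degree above $q$ are p.s.d. Their traces are tails of convergent series. Also, for fixed $q$, the law of large numbers shows that $Z(\xi)=\max(1,R^0(\xi,\xi))^q$ tends to $1$ in $L^2$. We can therefore let $q\to\infty$ so slowly that
$$K\approx K^0,\qquad k\approx k^0,\qquad \|Z-1\|\to0 .$$
Both model kernels are invariant, and their diagonals are at most $Z$.

We also use the Hoeffding decomposition [19, Ch. 8]. It splits $L^2$ orthogonally into the spaces $\mathcal E_I$ of functions of $x_I$ that have mean zero in each block of $I$. Since $\rho1=0$, the kernel $\rho^I$ acts as $\rho^{\otimes|I|}$ on $\mathcal E_I$ and vanishes on the other spaces. So $K^0$ and $k^0$ preserve each $\mathcal E_I$, and have norm at most $|I|!\,n^{-|I|}$ there.

**Step 2: the predictor.** We have $t_J\in\mathcal E_J$. Hence $\alpha^0=(k^0+\lambda)^{-1}\eta$ equals $\sum_J\alpha_J(x_J)$, where $\alpha_J$ is odd in each argument and $n^{-p}\rho^{\otimes p}\alpha_J=\tilde t_J$.

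Both $\alpha$ and $\alpha^0$ lie in the sectors of size $p$. By (3), $k$ has norm $O(n^{-p})$ there, and $k-k^0$ has norm $o(n^{-p})$. Therefore
$$\|\alpha-\alpha^0\|=\|(k+\lambda)^{-1}(k^0-k)\alpha^0\|=o\big(1/(\lambda n^p)\big)=o(1).$$
It follows that $f=k\alpha=k^0\alpha^0+o(n^{-p})$. This is the formula for $f$.

**Step 3: passing to the model.** Let $U,V,U_0,V_0$ be the square roots of $k,K,k^0,K^0$. In $kD_\alpha K=UUD_\alpha VV$, we replace one factor at a time and apply Lemma A.1 to each difference.

- Replacing $\alpha$ by $\alpha^0$ costs $o(n^{-p})$, since $\gamma=1$.
- For the inner $V$, we have $\gamma=\|V-V_0\|_2=o(1)$, since $k$ has unit diagonal.
- For the inner $U$, the bound $(U-U_0)^2(\xi,\xi)\le4Z$ gives $\gamma^2\le\|U-U_0\|_2^2+4\mathbb E[Z(Z-1)]=o(1)$.
- For the two outer factors, $\gamma\le\|Z\|$, and the Hilbert–Schmidt norm of the difference is $o(1)$.

Thus $\|kD_\alpha K-k^0D_{\alpha^0}K^0\|_2=o(n^{-p})$.

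**Step 4: evaluating the model.** Write $k^0D_{\alpha^0}K^0=U_0XV_0$. Lemma A.1 gives $\|X\|_2=O(n^{-p/2})$. Split this operator into blocks from $\mathcal E_I$, in the variable $x$, to $\mathcal E_{I'}$, in the variable $w$.

The sequence $j!\,n^{-j}$ is non-increasing for $j\le n$. So if $|I|+|I'|>p$, the outer factors scale the block by $O(n^{-(p+1)/2})$. These blocks contribute $O(n^{-p-1/2})$ in total.

If $|I|+|I'|\le p$, then $\mathbb E_\xi[\rho^{I'}(w,\xi)\alpha_J(\xi)\rho^I(\xi,x)]$ vanishes unless $I$ and $I'$ partition $J$. In that case it equals $(\rho^{\otimes p}\alpha_J)(x_I,w_{I'})$. Hence
$$(kD_\alpha K)(w,x)=\sum_J\sum_{I\subseteq J}c_{|I|}\tilde t_J(x_I,w_{J\setminus I})+o(n^{-p}).$$

**Step 5: the second term of (4).** We have $|K-\kappa(0)|\le|R|$ entrywise. For every $w$,
$$\mathbb E_xR(w,x)^2=R^2(w,w)\le\|R\|_{\rm op}\le1/n+o(1).$$
Since $\|f\|=O(n^{-p})$, it follows that $f(w)K(w,x)=\kappa(0)f(w)+o(n^{-p})$. By Step 2, this cancels the terms with $I=\emptyset$. ∎

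*Proof of Corollary 4.4.* Here $\tilde t_J$ is $t_J$ times a common scalar of order $1/(\lambda n^p)$. Divide $B$ by this scalar. Distinct pairs $(J,I)$ give orthogonal splices, because their parities in $(x,w)$ differ. Hence
$$\|B\|_2^2\to\sum_{j=1}^p\binom pjc_j^2,\qquad \|B1\|^2\to0,\qquad \|By^*\|^2\to c_p^2 .$$
Up to a common factor, these are $\mathbb E\|z\|^2$, $\|\mathbb Ez\|^2$ and $\operatorname{tr}\Sigma_B$. ∎

## Appendix B: Learning the hierarchy

From now on $\kappa$ is the ReLU kernel. Since $p\ge3$ is odd, $c_p=0$, while $c_1$, $c_{p-1}$ and $g^{(p)}(0)$ are positive. Define
$$\nu_j=c_j^2\Big/\sum_{i=1}^{p-1}\binom pic_i^2,\qquad \nu=\nu_{p-1}.$$

### B.1 A deterministic recursion

For a leaf, let $\sigma_v$ negate its token. For a unit at level $1\le l\le L$, let $\sigma_v=\sigma_{v_1}\sigma_{v_p}$. By induction, $\sigma_v$ negates $h_v$ and fixes every cue at levels $\le l$.

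Let $x_v$ denote the leaves below $v$. Let $\Gamma_l$ be generated by the $\sigma_v$ at level $l$ and the permutations of the corresponding blocks $x_v$. Then $\Gamma_l\subseteq\Gamma_{l-1}$, and $\eta_{\le l}=\sum_{i\le l}a_i\eta_i$ is $\Gamma_l$-invariant. For $l\ge L+1$, set $\eta_{\le l}=\eta$.

Let $S_0=\operatorname{corr}(\langle x,x'\rangle/n_0+\theta)$. Define $B_l,G_l,s_l$ and $S_l=R'$ by (1) and (2), taking $K=\kappa(S_{l-1})$ and taking for $P$ the law of $(x,\eta_{\le l}(x))$. For $l\le L$, the kernels $G_l$ and $S_l$ are $\Gamma_l$-invariant.

Set $\rho_0(x,x')=\langle x,x'\rangle$ on tokens. For $1\le l\le L+1$, view the cue $t$ at level $l$ as a function of the blocks of its $p$ children, and set
$$\rho_{l,I}(x,x')=\frac{\mathbb E_w[t(x_I,w_{I^c})\,t(x'_I,w_{I^c})]}{\|t\|^2},\qquad \rho_l=\sum_{\emptyset\ne I\subsetneq[p]}\nu_{|I|}\,\rho_{l,I}.$$
For $0\le l\le L+1$, let $Q_l(x,x')=n_l^{-1}\sum_v\rho_l(x_v,x'_v)$, where $v$ ranges over level $l$.

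Each $\rho_l$ is p.s.d., has trace $1$ and annihilates constants. The kernel $\rho_{l,I}$ is invariant under the involution of each child. So $\rho_l$ is $\sigma_v$-invariant for $l\le L$.

For $1\le l\le L$ and $I_0=[p-1]$, we have $\|t\|^2=1/r$ and $\rho_{l,I_0}(x,x')=\langle h_v(x),h_v(x')\rangle$. For $I\ne I_0$, the kernel $\rho_{l,I}$ annihilates the coordinates of $h_v$, since their parities in the children differ. Hence
$$\rho_l\,e=(\nu/r)\,e\quad\text{for every coordinate }e\text{ of }h_v.\tag{5}$$
At level $0$ the same holds with eigenvalue $1/r$.

**Lemma B.1.** For $1\le l\le L+1$, we have $G_l/s_l^2\approx Q_l$, $S_l\approx Q_l$, and $s_l^2\ge c\,a_l^2m^{-2p-1}$ for a constant $c>0$. The predictor at step $L+1$ equals $\gamma_m(y^*+o(1))$ in $L^2$, for a positive number $\gamma_m=\Theta(m^{-p})$.

*Proof.* Clearly $S_0\approx Q_0$. Suppose $S_{l-1}\approx Q_{l-1}$. Then Assumption 4.1 holds for the blocks at level $l-1$.

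The cues at level $l$ are multilinear in the states of $p$ such blocks. So $\eta_l$ satisfies Assumption 4.2. By (5), each cue is an eigenfunction of $\rho_{l-1}^{\otimes p}$ with a fixed positive eigenvalue. By Theorem 4.3, the label component $a_l\eta_l$ contributes to $B_l$ a positive multiple, of order $a_lm^{-p}$, of
$$\sum_v\sum_{\emptyset\ne I\subsetneq[p]}c_{|I|}\,t_v(x_I,w_{I^c})+o(\|\eta_l\|).\tag{6}$$

For distinct $(v,I)$, the summands are orthogonal as functions of $w$, whatever the values of $x$. So the sum in (6) has squared norm $\Theta(\|\eta_l\|^2n_l^2)$ before the cues are averaged, and its Gram kernel in $x$ is proportional to $Q_l$. In (6) we understand each cue to carry its weight $1/n_l$ from $\eta_l$. The norm of the sum is then $\Theta(\|\eta_l\|)$, and $\|\eta_l\|\ge(rn_l)^{-1/2}$.

The remaining labels satisfy $|\eta_{\le l-1}|\le2a_lm^{-p-1}$. The predictor and $B_l$ are linear in the labels, so these labels contribute $O(a_lm^{-p-1})$ to both. This is negligible against $a_lm^{-p-1/2}$. The claims on $G_l$, $s_l$ and the predictor follow.

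Finally, $Q_l(x,x)\to1$ in $L^2$. For $l\le L$ this is the law of large numbers. For $l=L+1$ the diagonal is identically $1$, because $y^*=\pm1$. So appending a coordinate $\sqrt\theta$ to the features of $G_l/s_l^2$ and normalizing moves them by $o(1)$ in mean square. Thus $S_l\approx Q_l$. ∎

### B.2 The last layers

The kernel $Q_{L+1}$ depends only on the $p$ states below the root. We may view it as a kernel on the fixed set $\mathcal V^p$.

For $j\ge1$, let $B^{(j)}$ and $G^{(j)}$ be given by (1) and (2), with $K=\kappa(Q_{L+j})$ and labels $y^*$. Set $Q_{L+1+j}=\operatorname{corr}(G^{(j)})$. This recursion does not depend on $m$.

**Lemma B.2.** Let $\lambda=\tau^{3/2}$, with $\tau$ small in terms of $p$ and $r$. For all $j\ge1$, the features $x\mapsto\tau B^{(j)}(\cdot,x)$ have norm at least $\frac12$ everywhere, and they satisfy $\mathrm{NC1}\le(C\sqrt\tau)^j$.

*Proof.* Constants here depend only on $p$ and $r$. All norms on $\mathcal V^p$ that we use are equivalent up to such constants.

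Negating the first state negates $y^*$. By induction it preserves every $Q_{L+j}$. So $\alpha$ is odd under this map, and $\mathbb E\alpha=0$. Put $\beta=\tau\alpha$. Since $k=1-\tau+\tau K+O(\tau^2)$, both $f(x)$ and $\tau B(w,x)$ equal $(K\beta)(x)+O(\tau\|\beta\|)$. Also $f=y^*-\sqrt\tau\,\beta$. Therefore
$$\delta_j:=\max_{w,x}|\tau B^{(j)}(w,x)-y^*(x)|\le C\sqrt\tau\,\|\beta\|.\tag{7}$$

*The first step.* For $1\le i\le p$ we have $\tau e^{-\tau}\kappa^{(i)}(0)\le g^{(i)}(0)\le i!\,\tau$. So $\nu_1$ and $\nu_{p-1}$ are bounded below for $\tau\le1$. By the Schur product theorem,
$$k\succeq c\tau\,Q_{L+1}^{\odot2}\succeq c'\tau\,\rho_{L+1,I_0}\odot\rho_{L+1,\{p\}} .$$
Write $y^*$ as a matrix $Y$, with rows indexed by the first $p-1$ states and columns by the last. The kernel on the right is a positive multiple of $YY^\top\otimes Y^\top Y$, whose range contains $Y$. So $y^*$ has squared norm at most $C/\tau$ in the RKHS of $k$.

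Optimality of the ridge predictor gives $\|f-y^*\|^2\le C\lambda/\tau=C\sqrt\tau$. Hence $\|\beta\|\le C\tau^{-1/4}$, and (7) gives $\delta_1\le C_1\tau^{1/4}$.

*Later steps.* Suppose $\delta_j\le C_1\tau^{1/4}$. Let $u(x)=y^*(x)\,\tau B^{(j)}(\cdot,x)$ and $\bar u=u/\|u\|$. Then $\|\bar u(x)-1\|\le2\delta_j$, and
$$Q_{L+1+j}(x,x')=y^*(x)y^*(x')\big(1-\tfrac12\|\bar u(x)-\bar u(x')\|^2\big).\tag{8}$$
At the next step, therefore, $K(x,x')=\frac12(1+y^*(x)y^*(x'))+O(\sqrt\tau)$. This gives $(k+\lambda)(2y^*/\tau)=y^*+O(\sqrt\tau)$, and so
$$\|\alpha-2y^*/\tau\|\le C\sqrt\tau/\lambda=C/\tau .$$
Thus $\|\beta\|\le C$. By (7), $\delta_{j+1}\le C\sqrt\tau\le C_1\tau^{1/4}$ for small $\tau$.

*Contraction.* Let $\varepsilon_j$ be the largest value of $\|u(x)-u(x')\|$ over pairs in the same class. Then $\varepsilon_1\le2\delta_1$. For such a pair, (8) gives $|K(\xi,x)-K(\xi,x')|\le C\delta_j\varepsilon_j$ for all $\xi$. By (1),
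$$\varepsilon_{j+1}\le C\|\beta\|\,\delta_j\varepsilon_j\le C\tau^{1/4}\varepsilon_j .$$
To finish, note that $\operatorname{tr}\Sigma_W\le\varepsilon_j^2$, that $\operatorname{tr}\Sigma_B=\|\mathbb Eu\|^2\ge(1-\delta_j)^2$, and that $\|u(x)\|\ge1-\delta_j$. ∎

We transfer this to the recursion of B.1, for fixed $\tau$ and $\lambda$ as in the lemma. By the resolvent identity and Cauchy–Schwarz, the population kernel $B$ in (1) is Lipschitz in $L^2$ as a function of $K$ and of the bounded labels. We also have $\eta/a_{L+1}\to y^*$ uniformly, and $\theta\to0$. Normalization is continuous because the limiting features stay away from zero. Starting from Lemma B.1, induction gives, for each fixed $j$,
$$G_{L+1+j}/a_{L+1}^2\approx G^{(j)},\qquad S_{L+1+j}\approx Q_{L+1+j},\qquad s_{L+1+j}=\Theta(1).\tag{9}$$

### B.3 Stability of one layer

Consider two pairs $(K,P)$ and $(\hat K,\hat P)$ as in Section 3.3, with labels in $[-1,1]$. From the first pair alone, form the following functions of $(\xi,y)$, indexed by $w,x\in\Omega$:
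$$\alpha(\xi,y)k(w,\xi),\qquad \alpha(\xi,y)k(w,\xi)K(\xi,x),\qquad B(\xi,w)B(\xi,x),\qquad G(\xi,\xi).\tag{10}$$

**Lemma B.3.** Suppose that $\|\hat K-K\|_\infty\le\epsilon$, and that the means under $P$ and $\hat P$ of each function in (10) differ by at most $\epsilon$. Then $f$, $B$, $G$ and $s^2$ differ from their counterparts by at most $C\epsilon$ uniformly, where $C=C(\tau,\lambda)$. If $C\epsilon\le\theta s^2$, then also $\|\hat R'-R'\|_\infty\le C\epsilon/(\theta s^2)$.

*Proof.* Both predictors have RKHS norm at most $\lambda^{-1/2}$. So all the quantities involved are uniformly bounded.

Let $\hat k$ act on $L^2(\hat P)$, and set $e=\hat k\alpha-f$. Then $\|e\|_\infty\le C\epsilon$. We have $(\hat k+\lambda)\alpha=y+e$ and $(\hat k+\lambda)\hat\alpha=y$. Hence $\|\hat\alpha-\alpha\|_{L^2(\hat P)}\le C\epsilon$.

In the formulas for $\hat f$ and $\hat B$, replace first $\hat\alpha$, then the kernels, and then the law. Each replacement costs $O(\epsilon)$. For $\hat G$ and $\hat s^2$, replace first the integrand and then the law. The last claim follows, after enlarging $C$, because $G+\theta s^2$ has diagonal at least $\theta s^2$. ∎

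### B.4 Proof of Theorem 5.2

Let $T=p(L+1)^2$ and $\epsilon_0=m^{1/2-3T}$. Hats denote the quantities of Algorithm 1. Write $\hat R_l$ for the correlation of the pre-activations computed from $z_l$, so that $\hat R_0=S_0$. We apply Lemma B.3 at layer $l$, taking the first pair from B.1. There are three sources of error.

**Finite width.** Condition on the sample and the earlier layers. Up to normalization, each entry of the Gram kernel of $\phi_l$ is an average of $H$ independent sub-exponential variables. Its mean is the corresponding entry of $\kappa(\hat R_{l-1})$. There are $|\Omega|^2=e^{O(m)}$ entries. Bernstein's inequality [7] and a union bound give a uniform error $O(\sqrt{m/H})=O(\epsilon_0)$, with probability at least $1-e^{-m}$.

**Finite sample.** The functions (10) are bounded and deterministic, and there are $e^{O(m)}$ of them. By Hoeffding's inequality [7], their empirical means are within $O(\sqrt{m/N})=O(\epsilon_0)$ of their true means, with probability at least $1-e^{-m}$. Since they are deterministic, reusing the sample causes no difficulty.

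**Higher cues.** The true regression function is $\eta$, while B.1 uses $\eta_{\le l}$. A function in (10) depends on $y$ only through a term $y\,u(\xi)/\lambda$, where $u=k(w,\cdot)$ or $u=k(w,\cdot)K(\cdot,x)$. This $u$ has norm at most $1$ in the RKHS of $A=k$ or $A=k\odot K$, respectively. Both kernels are $\Gamma_{l-1}$-invariant and have trace $1$.

A cue $t$ at level $j>l$ is multilinear in $q=p(p-1)^{j-l}$ states at level $l-1$. So it lies in a sector of size $q$. By (3),
$$|\langle t,u\rangle|\le\langle t,At\rangle^{1/2}\le\binom{n_{l-1}}q^{-1/2}=O(m^{-p(p-1)/2}).$$
This is $O(\epsilon_0)$, because $p-1>6(L+1)^2$.

**Accumulation.** Set $\epsilon_l=\epsilon_0+\|\hat R_l-S_l\|_\infty$. As long as its right side is small, Lemma B.3 gives
$$\epsilon_l\le C\epsilon_{l-1}/(\theta s_l^2).$$
For $l\le L+1$, Lemma B.1 and the bound $a_l\ge\frac12m^{-2p(L+1-l)}$ give $s_l^{-2}\le Cm^{4p(L+1-l)+2p+1}$. These exponents sum to $2T+L+1$. Since $T\ge4p$ and $p>L+2$, induction yields
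$$\epsilon_{l-1}/(\theta s_l^2)\le m^{-T+L+3/2+o(1)}=o(m^{-3p}).$$
In the setting of Lemma B.2, each further layer costs a factor $O(\log m)$ by (9). The same bound then holds at any fixed depth.

Thus, with probability $1-o(1)$, each predictor is uniformly within $m^{-3p}$ of its deterministic counterpart, and
$$\|\bar G_l-G_l/s_l^2\|_2=O(m^{-3p}).\tag{11}$$

**Recovery.** A coordinate $e$ of $h_v$ lies in the sector $\{v\}$ of $\Gamma_l$. By (3) and Lemma B.1, $\|(G_l/s_l^2-Q_l)e\|=o(1/n_l)$ uniformly. By (5), $Q_le=\frac{\nu}{rn_l}e$. Now apply (11).

**Classification.** By Lemma B.1, the trained predictor at layer $L+1$ equals $\gamma_m(y^*+o(1))$ in $L^2$, since $m^{-3p}=o(\gamma_m)$. Chebyshev's inequality gives the claim.

**Collapse.** The ratio $\mathrm{NC1}(z_l)$ is determined by $\langle1,\bar G_l1\rangle$ and $\langle y^*,\bar G_ly^*\rangle$. For $l\le L+1$ we have $Q_l1=0$. Also $Q_ly^*=0$, because each term of $Q_l$ ignores at least one of the $p$ trees on which $y^*$ depends. So both numbers tend to zero, and $\mathrm{NC1}(z_l)\to\infty$. For the later layers, combine (9), (11) and Lemma B.2. ∎

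## Appendix C: Proof of Proposition 5.3

Let $\mathcal F_l$ be the unordered collection of the ordered subtrees at level $l$, with their leaves marked by their positions in $x$. It determines $\eta_{\le l}$ and the sectors of $\Gamma_l$. The collection $\mathcal F_0$ carries no information.

Given $\mathcal F_l$, a cue $t$ at level $j>l$ lies in a uniformly random sector $J$ of size $q=p(p-1)^{j-l-1}$. We have $\|\mathbb E_x[t\Psi]\|^2\le\mathbb E_x\|\Pi_J\Psi\|^2$, and the sectors are orthogonal. So for every $\Psi$ determined by $\mathcal F_l$,
$$\mathbb E\big[\,\|\mathbb E_x[t\Psi]\|^2\ \big|\ \mathcal F_l\big]\le\binom{n_l}q^{-1}\mathbb E_x\|\Psi\|^2 .\tag{12}$$

**Part 1.** An error $\varsigma_0$ in an answer moves the predictor by at most $\varsigma_0/\lambda$ in RKHS norm. It therefore moves $f$ and $B$ by $O(\varsigma_0)$ uniformly. This error replaces the sampling error in B.4. Since $\varsigma_0\le\epsilon_0$, the proof of classification is unchanged.

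For the lower bound, fix the learner's randomness. Consider the run in which its $l$-th query $\Psi_l$ is answered by $\mathbb E[\eta_{\le l}\Psi_l]$. By induction, $\Psi_l$ is determined by $\mathcal F_{l-1}$. By (12), the error of the answer has expected norm $O(m^{-p(p-1)/2})=o(\varsigma_0)$. So all $L$ answers are valid with probability $1-o(1)$.

The final classifier is determined by $\mathcal F_L$. By (12), its expected squared correlation with $y^*$ is at most $\binom mp^{-1}$. Markov's inequality gives the claim.

**Part 2.** Answer every query with $\mathbb E[\eta_{\le L}\Psi]$. Let $\mathcal G$ be generated by the permutations of the $m$ trees and by the sign changes of leaves that fix all cues at levels $\le L$. By induction, every matrix $M$ commutes with $\mathcal G$, and every predictor is $\mathcal G$-invariant. The involution at the top of the first tree belongs to $\mathcal G$ and negates $y^*$. So the error is always $\frac12$.

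It remains to check that the answers are valid. Each cue is multilinear in a set of leaves, which we call its support. Take the symmetric difference of the supports of a non-empty family of cues at levels $\le L$. Let $v$ be a unit of highest level in the family. For each child $v_i$, the map $\sigma_{v_i}$ negates $t_v$ and fixes the other cues in the family. So the symmetric difference contains a leaf below each $v_i$, and it has at least $p>2$ elements.

By duality over $\mathbb F_2$, for any two distinct leaves, some sign change in $\mathcal G$ negates exactly one of them. Hence $M$ is block diagonal over the leaves. Leaves at the same position in different trees have equal blocks.

The kernel $k$ defined by $M$ is therefore invariant under negating any one leaf. It is also invariant under permuting the $m$ leaves at any one position. The support of $y^*$ has $p$ leaves at each of $(p-1)^L$ positions, so its orbit has $\binom mp^{(p-1)^L}$ elements. As in (3),
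$$\|\mathbb E[y^*\Psi]\|^2=\langle y^*,ky^*\rangle\le\binom mp^{-(p-1)^L}=O(m^{-\Delta}).$$
This bounds the error of every answer by $Cm^{-\Delta/2}$.

**Part 3.** The training inputs are independent of the order of the leaves. Condition on them and on the learner's randomness. Let $\Psi$ list an orthonormal basis of the span, so that $\mathbb E\|\Psi\|^2\le N$. The projection of $y^*$ onto the span has squared norm $\|\mathbb E[y^*\Psi]\|^2$. By (12) with $l=0$ and $j=L+1$, its expectation is at most $N/\binom{n_0}\Delta$. ∎
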